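\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ddom}{\mathcal{D}_N}
\newcommand{\re}{\operatorname{Re}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}

\title{A Short Proof of a Corrected Uncertainty Principle\\ for Discrete Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function localized in time and frequency yields a signal of even length $N$ by
periodization and sampling. Nam stated, with an outline of a proof, that the
uncertainty products of the function and of the signal agree up to a factor
$1\pm\sqrt\epsilon$, where $\epsilon$ measures the localization, and hence that
the signal obeys the Heisenberg bound up to a factor $1-\sqrt\epsilon$. The
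statement is false as printed, and both halves of the comparison still fail for
functions of unit norm. For such functions we give a short proof of a corrected
statement. The upper comparison holds if $\epsilon\sqrt N\le10^{-6}$. The lower
comparison and the Heisenberg bound hold if, in addition, the radius of
localization is halved, and no larger fixed fraction of that radius will do. A
separate argument shows that, for unit norm, $\epsilon\le1$ and $N$ above an
absolute constant, the Heisenberg bound needs neither of these two assumptions.
\end{abstract}

\section{Introduction}

Windows for time-frequency analysis are usually designed on the real line and
then used on a finite grid. One would like to know how much of their
localization survives this passage.

On the line the situation is classical. For a nonzero $f\in L_2(\RR)$ put
\[
 \hat f(\xi):=\int_\RR f(t)e^{-2\pi i\xi t}\,dt,\qquad
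 \sigma_f:=\min_{a\in\RR}\frac{\|(t-a)f\|}{\|f\|},\qquad
 U(f):=4\pi\sigma_f\sigma_{\hat f}.
\]
All norms in this article are $L_2$ or Euclidean norms. The variance of $f$ is
$v_f=\sigma_f^2$, and the minimizing $a$ is its mean. The Heisenberg-Pauli-Weyl
inequality reads as follows (see \cite{gr01}).

\begin{thm}\label{thm:heis}
$U(f)\ge1$, with equality for Gaussians.
\end{thm}

No such bound holds for all finite signals, because a single spike has variance
zero. Nam \cite[Theorem 4]{nam} proposed to consider only signals obtained from
localized functions, and stated that their uncertainty product is close to that
of the function. The detailed proof was deferred, and we know of no complete
proof in the literature.

That theorem cannot be proved as it stands, since it has counterexamples. We
therefore prove a corrected version, Theorem~\ref{thm:main}. It keeps Nam's
measure of spread and Nam's three inequalities with their constants, and we show
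by examples that none of the assumptions we add can simply be dropped. The proof
of the comparison consists of one tail estimate used twice. Only one part takes
longer: to show that for $\|f\|=1$ and large even $N$ the final inequality, the
uncertainty principle itself, holds even where the comparison fails.

\section{Variances and Sampling: Some Related Works}

\subsection{Variances on the Circle and on Finite Grids}

On the circle, the integration by parts behind Theorem~\ref{thm:heis} leaves a
boundary term, and the inequality has to be modified. This goes back to Judge
\cite{judge}; see \cite{bkw} for sharp results. In Lemma~\ref{lem:circle} we
absorb that term by the standard factorization of the harmonic oscillator and
division by its ground state.

For the Discrete Fourier Transform, Massar and Spindel \cite{ms} bound the spreads
of two unitary operators. Variances of finite position and momentum operators are
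studied in \cite{cd} for periodized Gaussians, and in \cite{tlvs} by convex
geometry and numerical optimization. F\"uhr \cite{fuehr} proves metric Heisenberg
inequalities on a class of abelian groups which excludes the finite ones.

\subsection{Periodization and Sampling}

The closest work is the outline in \cite{nam}, which proposes to compare the
moments of the function and of the signal by the formulas of Poisson and
Parseval. We take from it these two tools and the classical identity
\eqref{eq:poisson}. Our simplification is to compare weighted norms instead of
moments. The triangle inequality then suffices: no square is expanded, and the
two means need not be compared.

Ehler, Gr\"ochenig and Klotz \cite{egk} estimate the error of the Discrete Fourier
Transform by splitting it into one periodization error in time and one in
frequency. We use the same splitting, and Lemma~\ref{lem:fold} is an elementary
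weighted relative of their Lemma~3.2.

\section{From Continuous to Discrete Uncertainty Relations}

\subsection{Spread Measures and Admissible Functions}

Throughout, $N$ is even. This is implicit in \cite{nam}, whose grid is compatible
with periodic signals only in that case. Put
\[
 L:=\sqrt N,\qquad h:=1/L,\qquad \ell:=L/2,\qquad I:=(-\ell,\ell],\qquad
 \ddom:=I\cap h\ZZ,
\]
and let $d(t)$ be the distance from $t$ to $L\ZZ$. A signal $\x\in\CC^N$ is a
function on $\ddom$, extended $L$-periodically when needed. For $\x\ne0$ define
\[
 \hat\x(k):=h\sum_{j\in\ddom}\x(j)e^{-2\pi ijk},\qquad
 \sigma_\x:=\min_{a\in\RR}\frac{\|d(\cdot-a)\x\|}{\|\x\|},\qquad
 U(\x):=4\pi\sigma_\x\sigma_{\hat\x}.
\]
Then $v_\x=\sigma_\x^2$ is the variance of \cite{nam}, and $\sigma_\x\le\ell$. A
minimizer $a\in I$ is called a mean of $\x$.

We call $f\in L_2(\RR)$ \emph{admissible with constant $\epsilon$} if each of
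$w=f,\ f',\ \hat f,\ (\hat f)'$ satisfies
\begin{equation}\label{eq:decay}
 |w(t)|\le\epsilon/t^2
\end{equation}
for $|t|\ge\ell$. In that case $\hat f$ is admissible too, and $f,\hat f$ are
continuous and integrable with derivatives in $L_2$. The associated signal is
\[
 \x_f:=\sqrt h\,Pf|_{\ddom},\qquad Pf(t):=\sum_{n\in\ZZ}f(t+nL).
\]
The Fourier series $Pf(t)=h\sum_{k\in h\ZZ}\hat f(k)e^{2\pi ikt}$ converges
absolutely. Taking $t\in\ddom$ and grouping the $k$ modulo $L$ gives
\begin{equation}\label{eq:poisson}
 \widehat{\x_f}=\x_{\hat f}.
\end{equation}

\subsection{Is Admissibility Enough?}

The theorem of \cite{nam} asserts that, for every admissible $f$ and $\x=\x_f$,
\begin{align}
 U(\x)&\le(1+\sqrt\epsilon)\,U(f),\label{eq:upper}\\
 U(\x)&\ge(1-\sqrt\epsilon)\,U(f),\label{eq:lower}\\
 v_\x v_{\hat\x}&\ge\frac{(1-\sqrt\epsilon)^2}{16\pi^2}.\label{eq:up}
\end{align}
We take $\epsilon\le1$, so that \eqref{eq:up} means $U(\x)\ge1-\sqrt\epsilon$.

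There are three obstacles. First, $f$ must be normalized. If $f$ is a smooth bump
supported in $(-h,h)$ with $f(0)\ne0$, then $U(\x_f)=0$, and yet a small multiple
of $f$ is admissible with any prescribed $\epsilon$. Second, two bumps near the
opposite ends of $I$ are far apart on the line but close on the circle, which
defeats \eqref{eq:lower}. Third, if $N$ is very large for the given $\epsilon$,
the tails allowed by \eqref{eq:decay} can carry most of the variance, which
defeats \eqref{eq:upper}. The last two claims are verified in
Section~\ref{sec:examples}.

\subsection{Uncertainty for Normalized Admissible Functions}

\begin{thm}\label{thm:main}
Let $N$ be even and $0<\epsilon\le1$. Let $f$ be admissible with constant
$\epsilon$, let $\|f\|=1$, and put $\x:=\x_f$.
\begin{itemize}
\item[(a)] If $\epsilon\sqrt N\le10^{-6}$, then \eqref{eq:upper} holds.
\item[(b)] If, in addition, $f$ and $\hat f$ satisfy \eqref{eq:decay} for
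 $|t|\ge\sqrt N/4$, then \eqref{eq:lower} and \eqref{eq:up} hold.
\item[(c)] There is an absolute constant $N_0$ such that \eqref{eq:up} holds
 whenever $N\ge N_0$, without the assumptions of (a) and (b).
\end{itemize}
\end{thm}

We prove (a) and (b) here and (c) in the next subsection. Put
$\delta:=16\epsilon L^{-3/2}$. The one estimate we need says that periodization
hardly changes a norm, whether the norm is an integral or a sum.

\begin{lem}\label{lem:fold}
Let $\nu$ be Lebesgue measure, or the grid measure giving mass $h$ to each point
of $h\ZZ$. Let $w\in L_2(\nu)$ satisfy \eqref{eq:decay} outside $I$, and let
$|m(t)|\le\max(1,|t|/\ell)$. Then
\[
 \bigl|\,\|m\,Pw\|_{L_2(I,\nu)}-\|mw\|_{L_2(\RR,\nu)}\bigr|\le\delta/2.
\]
\end{lem}

\begin{IEEEproof}
The function $S(t):=\sum_{n\ne0}(t+nL)^{-2}$ is even and convex on
$[-\ell,\ell]$, so there $S\le S(\ell)=(\pi^2-4)/N<6/N$. The difference
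$m(1_IPw-w)$ is bounded by $\epsilon S$ on $I$ and by $\epsilon/(\ell|t|)$
outside. As $\nu$ is $L$-periodic and $\nu(I)=L$, its squared norm is at most
\[
 \epsilon^2\int_I\bigl(S^2+S/\ell^2\bigr)\,d\nu\le60\,\epsilon^2L^{-3}<(\delta/2)^2 .
\]
The triangle inequality finishes the proof.
\end{IEEEproof}

Sampling is periodization in frequency, so the same lemma handles both steps
from $f$ to $\x$.

\begin{lem}\label{lem:iso}
If $f$ is admissible and $m(t)=c_0+c_1t$, then
$\bigl|\,\|m\x_f\|-\|mf\|\,\bigr|\le(|c_0|+|c_1|\ell)\,\delta$.
\end{lem}

\begin{IEEEproof}
We may assume $|c_0|+|c_1|\ell=1$. Then $m$ is as in Lemma~\ref{lem:fold}, and
$w:=\widehat{mf}=c_0\hat f+\frac{ic_1}{2\pi}(\hat f)'$ satisfies \eqref{eq:decay}
outside $I$. The Fourier coefficients of $Pw$ are the numbers $h\,m(j)f(j)$,
$j\in h\ZZ$. Hence, with $\nu$ the grid measure,
\[
 \|m\x_f\|=\|m\,Pf\|_{L_2(I,\nu)}\approx\|mf\|_{L_2(\RR,\nu)}
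 =\|Pw\|_{L_2(I)}\approx\|w\|=\|mf\|.
\]
The last two equalities are Parseval's identity, and each $\approx$ has error at
most $\delta/2$ by Lemma~\ref{lem:fold}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Until the last step we use only $\delta\le1/9$ in place of
$\epsilon\sqrt N\le10^{-6}$. Lemma~\ref{lem:iso} gives
$\bigl|\|\x\|-1\bigr|\le\delta$, so $\sigma_\x$ is within $\ell\delta$ of
$\sigma_\x\|\x\|$. It also shows that the mean $\mu$ of $f$ has
$|\mu|\le\|tf\|\le\ell\|\x\|+\ell\delta\le L$. Since $d(t)\le|t|$, the lemma with
$m=t-\mu$ yields
\begin{equation}\label{eq:s1}
 \sigma_\x\le\|(t-\mu)\x\|+\ell\delta\le\sigma_f+2L\delta.
\end{equation}

Now assume the decay in (b), and let $a\in I$ be a mean of $\x$. Put $a':=a$ if
$|a|\le L/4$, and otherwise let $a'$ be the reflection of $a$ in the nearer of
$\pm L/4$. Then $|a'|\le L/4$, and $|j-a'|\le d(j-a)$ whenever $|j|\le L/4$. At
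the other $j\in\ddom$ we have $|j-a'|\le3L/4$ and $|Pf(j)|\le(16+6)\epsilon/N$, so
these entries of $\x$ have norm at most $\frac32\delta$. The lemma with $m=t-a'$
yields
\begin{equation}\label{eq:s2}
 \sigma_f\le\|(t-a')\x\|+\tfrac34L\delta
 \le\sigma_\x\|\x\|+\tfrac98L\delta+\tfrac34L\delta\le\sigma_\x+3L\delta.
\end{equation}

By \eqref{eq:poisson}, both estimates also hold for $\hat f$ and $\hat\x$. As
$\sigma_\x+\sigma_{\hat\x}\le L$, they give respectively
\[
 \sigma_\x\sigma_{\hat\x}-\sigma_f\sigma_{\hat f}\le2N\delta,\qquad
 \sigma_f\sigma_{\hat f}-\sigma_\x\sigma_{\hat\x}\le3N\delta+9N\delta^2\le4N\delta.
\]
Finally, $4\pi\cdot4N\delta=256\pi\epsilon N^{1/4}\le\sqrt\epsilon$ when
$\epsilon\sqrt N\le10^{-6}$. Together with $U(f)\ge1$, this proves (a) and (b).
\end{IEEEproof}

\subsection{Uncertainty for Signals with a Zero}

Part (c) cannot be deduced from \eqref{eq:lower}, which is false in that
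generality. It holds because $\x$ and $\hat\x$ nearly vanish at the point $\ell$.
Below, $X\lesssim Y$ means $X\le CY$, and $C$ always denotes an absolute constant.

\begin{prop}\label{prop:zero}
If $\x\ne0$ and both $\x$ and $\hat\x$ have a zero entry, then
$U(\x)\ge1-Ce^{-\pi N/4}$.
\end{prop}

We begin with the corresponding fact on the circle. Until the proposition is
proved, norms of functions are taken over $I$. For $\omega>0$ put
\[
 g(t):=e^{-\omega t^2/2},\qquad \eta:=g(\ell),\qquad Au:=u'+\omega tu,\qquad
 q(u):=\|u'\|^2+\omega^2\|tu\|^2-\omega\|u\|^2 .
\]
If $u$ is Lipschitz on $[-\ell,\ell]$ and $|u(-\ell)|=|u(\ell)|$, integration by
parts gives
\begin{equation}\label{eq:parts}
 q(u)=\|Au\|^2-\omega L|u(\ell)|^2 .
\end{equation}

\begin{lem}\label{lem:circle}
If such a function $u$ has a zero, then $q(u)\ge\frac1{12}\|Au\|^2$ and
$\eta|u|\le2(\omega L)^{-1/2}\|Au\|\,g$ on $I$.
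\end{lem}

\begin{IEEEproof}
Splitting the integral at $|t|=\ell/2$ and using $se^{-s}\le1/e$, we find
\[
 \|\eta/g\|^2\le\ell e^{-3\omega\ell^2/4}+2\int_0^\infty e^{-3\omega\ell s/2}\,ds
 \le\frac{8(1+1/e)}{3\omega L}<\frac{11}{3\omega L}.
\]
The function $\phi:=\eta u/g$ has derivative $(\eta/g)Au$, so by Cauchy-Schwarz its
total variation $V$ satisfies $V^2\le\frac{11}{3\omega L}\|Au\|^2$. Since $\phi$
has a zero, $|\phi|\le V$ and $2|u(\ell)|=|\phi(-\ell)|+|\phi(\ell)|\le V$. Insert
the latter bound in \eqref{eq:parts}.
\end{IEEEproof}

To use the lemma we must interpolate $\x$. Linear interpolation alone would cost
$O(1/N)$, which can exceed $\sqrt\epsilon$. We therefore subtract a periodized
Gaussian, interpolate the rest linearly, and add the Gaussian back. The cost is
then absorbed by the term $\frac1{12}\|Au\|^2$.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:zero}]
We may assume that $N$ is large, $\|\x\|=1$ and $U:=U(\x)<1$. Exchanging $\x$ and
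$\hat\x$ if necessary, let $\sigma_{\hat\x}\le\sigma_\x$. Since $|\x|$ is not
constant, $\sigma_{\hat\x}>0$. Put
$\omega:=2\pi\sigma_{\hat\x}/\sigma_\x\in(0,2\pi]$.

\emph{Step 1: centering.}
Let $a,b$ be means of $\x,\hat\x$, and put
\[
 \Gamma:=h\ZZ-a,\qquad \Xi:=h\ZZ-b,\qquad \zeta:=e^{-2\pi ibL},\qquad
 y(t):=\sqrt L\,e^{-2\pi ibt}\x(t+a)\quad(t\in\Gamma).
\]
Call $z$ \emph{twisted} if $z(t+L)=\zeta z(t)$; the function $y$ is twisted. Give
the twisted functions on $\Gamma$ the inner product
$\langle z_1,z_2\rangle_\Gamma:=h\sum_{\Gamma\cap I}z_1\bar z_2$. The exponentials
$e_\xi(t):=e^{2\pi i\xi t}$, $\xi\in\Xi\cap I$, form an orthogonal basis, and
$e_{\xi+L}$ is a multiple of $e_\xi$ on $\Gamma$. So
$Te_\xi:=4\pi^2d(\xi)^2e_\xi$, for all $\xi\in\Xi$, defines a self-adjoint
operator. The discrete version of $q$ is
\[
 Q(z):=\langle Tz,z\rangle_\Gamma+\omega^2\|dz\|_\Gamma^2-\omega\|z\|_\Gamma^2 .
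\]
We have $\langle Ty,y\rangle_\Gamma=4\pi^2v_{\hat\x}=\omega U/2$ and
$\omega^2\|dy\|_\Gamma^2=\omega^2v_\x=\omega U/2$. Thus $Q(y)=\omega(U-1)$.

If $z$ is twisted, continuous, and linear between neighboring points of $\Gamma$,
then
\begin{equation}\label{eq:lin}
 \|z'\|^2\le\langle Tz,z\rangle_\Gamma,\qquad
 \|z\|^2=\|z\|_\Gamma^2-\tfrac{h^2}6\|z'\|^2,\qquad
 \|dz\|^2\le\|dz\|_\Gamma^2+\tfrac{h^2}6\|z\|_\Gamma^2 .
\end{equation}
The first relation follows from $|e^{2\pi i\xi h}-1|\le2\pi h\,d(\xi)$, and the
second by integrating over each cell. For the third, bound $|z|^2$ by its linear
interpolant and use
$\int_{-h}^h(1-|s|/h)\,d(j+s)^2\,ds\le h\,(d(j)^2+h^2/6)$.

Extend $y$ linearly, so that $\|y\|\le1$ and $\|y'\|^2\le\omega/2$. Let
$Y:=\max|y|$; then $Y\ge L^{-1/2}$. Over one period $|y|$ goes from $0$ to $Y$ and
back, so $2Y\le\sqrt L\|y'\|$ and $Y^2\le\|y\|\|y'\|$. Therefore
\[
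 \omega N\ge8,\qquad \eta=e^{-\omega N/8}\le1/e,\qquad Y\lesssim1 .
\]

\emph{Step 2: interpolation.}
Consider the twisted Gaussian and its Fourier series,
\[
 G:=\sum_{n\in\ZZ}\zeta^{-n}g(\cdot+nL)=h\sum_{\xi\in\Xi}\hat g(\xi)e_\xi .
\]
On $I$ we have $AG=-\omega L\sum_n n\zeta^{-n}g(\cdot+nL)$. For $n\ne0$, the
function $g(\cdot+nL)$ is at most $e^{-4|n|(|n|-1)}g$ on $I$, is at most
$e^{-3|n|}$ on $[-h,h]$, and has norm at most $\eta^{n^2}/\sqrt{\omega L}$. Hence
\begin{equation}\label{eq:G}
 |G|\lesssim g\ \text{ on }I,\qquad \re G\ge\tfrac12\ \text{ on }[-h,h],\qquad
 \|AG\|\lesssim\eta\sqrt{\omega L}.
\end{equation}
Choose $\alpha\in\CC$ so that the linear interpolant $r$ of $(y-\alpha G)|_\Gamma$
vanishes at $0$. By \eqref{eq:G} this is possible, with $|\alpha|\le2Y$. Put
\[
 u:=\alpha G+r,\qquad \psi:=u+r=2u-\alpha G,\qquad M:=\|Au\|.
\]
Since $u=y$ on $\Gamma$, Lemma~\ref{lem:circle} applies to $u$. With
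$u(0)=\alpha G(0)$ and \eqref{eq:G}, it gives in turn
\begin{equation}\label{eq:M}
 |\alpha|\eta\lesssim\frac M{\sqrt{\omega L}},\qquad
 \|Ar\|+\|A\psi\|\lesssim M,\qquad
 \eta|\psi|\lesssim\frac{Mg}{\sqrt{\omega L}}\ \text{ on }I .
\end{equation}
As $r(0)=0$, we have $r(t)=\int_0^te^{-\omega(t^2-s^2)/2}Ar(s)\,ds$ on $I$. The
kernel is at most $g(t-s)$, so $\omega\|r\|^2\lesssim M^2$ by Young's inequality.
Then $\|r'\|\lesssim M$ by \eqref{eq:parts}, and \eqref{eq:lin} gives
\begin{equation}\label{eq:r}
 Q(r)\ge q(r)-Ch^2M^2 .
\end{equation}

\emph{Step 3: the Gaussian part.}
Put $E(s):=s^2-d(s)^2$, which vanishes on $I$, and
\[
 F:=\omega^2Eg,\qquad \rho:=4\pi^2h\sum_{\xi\in\Xi}E(\xi)\hat g(\xi)e_\xi .
\]
The two series for $G$ give
$-G''+(\omega^2d^2-\omega)G=-\sum_n\zeta^{-n}F(\cdot+nL)$ and, on $\Gamma$,
$TG=-G''-\rho$. We polarize using $u-r=\alpha G$ and $u+r=\psi$, integrate by
parts ($G'\bar\psi$ is periodic), and unfold the sum over $n$:
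\[
 q(u)-q(r)=-\re\Bigl(\alpha\int_\RR F\bar\psi\Bigr),\qquad
 Q(y)-Q(r)=-\re\Bigl(\alpha h\sum_\Gamma F\bar\psi
            +\alpha\langle\rho,\psi\rangle_\Gamma\Bigr).
\]
A Riemann sum differs from the integral by at most $h$ times the total variation.
So Lemma~\ref{lem:circle} and \eqref{eq:r} give
\begin{equation}\label{eq:key}
 Q(y)\ge\bigl(\tfrac1{12}-Ch^2\bigr)M^2-h|\alpha|\int_\RR|(F\psi)'|
 -|\alpha\langle\rho,\psi\rangle_\Gamma| .
\end{equation}

\emph{Step 4: the two error terms.}
Write $s=t+nL$ with $t\in I$ and $n\ne0$, and let $p:=(s+t)/2$. Then $E(s)=2nLp$
and $s^2+t^2=2p^2+2n^2\ell^2$. It follows that
\[
 g(s)g(t)=\eta^{2n^2}e^{-\omega p^2},\qquad
 F(s)\le\omega^2E(s)e^{-\omega E(s)/4}\eta^{n^2}\le2\omega\eta^{n^2}.
\]
Substituting $\psi'=A\psi-\omega t\psi$ on $I$, we obtain
\[
 \zeta^{-n}(F\psi)'(s)=F(s)\,A\psi(t)+2\omega^2nL\,(1-2\omega p^2)\,g(s)\psi(t).
\]
By \eqref{eq:M}, the modulus of each term has integral
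$\lesssim|n|\eta^{n^2}\omega\sqrt L\,M$ over $t\in I$. Summing over $n$ and using
\eqref{eq:M} once more,
\[
 h|\alpha|\int_\RR|(F\psi)'|\lesssim h|\alpha|\eta\,\omega\sqrt L\,M
 \lesssim h\sqrt\omega\,M^2\lesssim hM^2 .
\]
For large $N$ this is absorbed by the first term of \eqref{eq:key}.

For the last term, put $\Omega:=4\pi^2/\omega\ge2\pi$, so that
$\hat g(\xi)=\sqrt{\Omega/2\pi}\,e^{-\Omega\xi^2/2}$. If $|\xi|>\ell$, then
$k:=\xi^2-\ell^2$ satisfies $E(\xi)\le2k$ and $k\ge L(|\xi|-\ell)$, whence
\[
 E(\xi)\hat g(\xi)\lesssim\sqrt\Omega\,e^{-\Omega N/8}\,ke^{-\pi k}
 \le\sqrt\Omega\,e^{-\Omega N/8}\,e^{-L(|\xi|-\ell)} .
\]
The points of $\Xi$ are $1/L$ apart, so
$L\sup|\rho|\lesssim\sqrt\Omega\,e^{-\Omega N/8}$. Moreover $|\alpha|\lesssim1$,
and $|\psi|=|2y-\alpha G|\lesssim1$ on $\Gamma$. Thus \eqref{eq:key} gives
\[
 1-U=-Q(y)/\omega\lesssim\Omega^{3/2}e^{-\Omega N/8}\lesssim e^{-\pi N/4},
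\]
because $\Omega^{3/2}e^{-\Omega N/8}$ decreases for $\Omega\ge2\pi$.
\end{IEEEproof}

To compare $e^{-\pi N/4}$ with $\sqrt\epsilon$ we quote a theorem of Fuchs
\cite{fuchs}: the largest eigenvalue $\lambda(c)$ of the kernel
$\frac{\sin c(t-s)}{\pi(t-s)}$ on $L_2(-1,1)$ satisfies
$1-\lambda(c)\sim4\sqrt{\pi c}\,e^{-2c}$ as $c\to\infty$. By rescaling,
$\lambda(\pi N/2)$ is the largest fraction of its energy that a function with
spectrum in $I$ can have in $I$.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(c)]
Let $N$ be large. Lemma~\ref{lem:iso} gives $\|\x\|\ge1/2$. By \eqref{eq:decay}
and \eqref{eq:poisson}, $|\x(\ell)|$ and $|\hat\x(\ell)|$ are at most
$\pi^2\epsilon L^{-5/2}$. These two entries are the inner products of $\x$ with
two unit vectors, whose own inner product has modulus $h\le1/2$. Hence the
orthogonal projection $\z$ of $\x$ onto $\{\z:\z(\ell)=\hat\z(\ell)=0\}$ satisfies
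$\|\x-\z\|\lesssim\epsilon L^{-5/2}$. The map $\x\mapsto\sigma_\x\|\x\|$ is
$\ell$-Lipschitz and all spreads are at most $\ell$, so
$|U(\x)-U(\z)|\lesssim N\|\x-\z\|$. Proposition~\ref{prop:zero} now gives
\[
 1-U(\x)\lesssim\epsilon N^{-1/4}+e^{-\pi N/4}.
\]
Outside $I$, both $f$ and $\hat f$ have norm at most $\tau:=3\epsilon L^{-3/2}$.
So the function with Fourier transform $1_I\hat f$ has norm at least $1-\tau$,
and norm at most $2\tau$ outside $I$. Hence
$2\tau\ge(1-\tau)\sqrt{1-\lambda(\pi N/2)}$, and Fuchs' theorem gives
$Ne^{-\pi N/2}\lesssim\epsilon$. Altogether
$1-U(\x)\le CN^{-1/4}\sqrt\epsilon$, which is at most $\sqrt\epsilon$ for large
$N$.
\end{IEEEproof}

\subsection{Can the Assumptions Be Dropped?}\label{sec:examples}

\emph{The radius in (b).}
Fix $\theta\in(\frac14,\frac12)$ and an even smooth $\varphi$ supported in
$[-1,1]$ with $\|\varphi\|^2=\frac12$. Let
\[
 f(t):=\varphi(t-\theta L)+\varphi(t+\theta L),\qquad\text{so that}\qquad
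 \hat f(\xi)=2\cos(2\pi\theta L\xi)\,\hat\varphi(\xi).
\]
For large $N$, this $f$ has unit norm and is admissible with $\epsilon=N^{-2}$.
Indeed, \eqref{eq:decay} holds for $|t|\ge\theta'L$, for any fixed
$\theta'>\theta$. We have $\sigma_f\ge\theta L-1$, while the center $a=\ell$ shows
that $\sigma_\x\le(\frac12-\theta)L+1$. Theorem~\ref{thm:heis} gives
$\sigma_{\hat f}\ge1/(2\pi L)$, so $\sigma_{\hat\x}\le(1+o(1))\sigma_{\hat f}$ by
\eqref{eq:s1}. Therefore
\[
 \limsup_{N\to\infty}\frac{U(\x)}{U(f)}\le\frac{1/2-\theta}{\theta}<1 .
\]
Thus \eqref{eq:lower} fails, and the factor $1/4$ in (b) cannot be increased.

\emph{The relation between $\epsilon$ and $N$ in (a).}
Fix $\epsilon\le1/9$. Let $\|\varphi\|=1$, with $\hat\varphi$ smooth and supported
in $(-\frac14,\frac14)$. Let $\chi\ne0$ be smooth and supported in $[-0.01,0.01]$,
with $|\chi|,|\chi'|\le\epsilon$. Put
\[
 f(t):=\sqrt L\,\varphi(Lt)
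 +L^{-2}\bigl(\chi(t/L-\tfrac12)+\chi(t/L+\tfrac12)\bigr).
\]
As $N\to\infty$ we have $\|f\|\to1$ and $\delta\to0$, and $f/\|f\|$ is eventually
admissible with constant $\epsilon$ and has the decay required in (b). Since
$\sup|\hat f|=O(L^{-1/2})$, the ratio $\sigma_{\hat f}/L$ is bounded below, so
$\sigma_{\hat\x}/\sigma_{\hat f}\to1$ by \eqref{eq:s1} and \eqref{eq:s2}. In time,
\[
 \sigma_f\le\|tf\|/\|f\|\le(0.51\sqrt2+o(1))\,L^{-1/2}\|\chi\| .
\]
Lemma~\ref{lem:iso} then gives $\|t\x\|\to0$, so the means of $\x$ tend to $0$.
Periodization puts the two copies of $\chi$ on top of each other, at distance at
least $0.49L$ from $0$, where the first term of $f$ is negligible. Hence
$\sigma_\x\ge(0.49\cdot2-o(1))L^{-1/2}\|\chi\|$. Eventually
$U(\x)/U(f)>4/3\ge1+\sqrt\epsilon$, and \eqref{eq:upper} fails.

\emph{The size of $N$ in (c).}
Let $N=2$ and $f(t):=\kappa(1-2t^2)e^{-\pi t^2}$, where $\kappa\in(0,1.37)$ is the
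normalizing constant. Then $\hat f(t)=\kappa(1-\frac1\pi+2t^2)e^{-\pi t^2}$. For
$|t|\ge\ell$, all of $f,f',\hat f,(\hat f)'$ are bounded in modulus by
$\kappa|t|(2\pi-6+4\pi t^2)e^{-\pi t^2}$. From
$|t|^ke^{-\pi t^2}\le(k/(2\pi e))^{k/2}$ we see that $f$ is admissible with
$\epsilon=0.9$. But $f(\pm\ell)=0$, and the remaining terms give
$|\x(\ell)|<10^{-4}|\x(0)|$. So $U(\x)<10^{-3}<1-\sqrt\epsilon$.

\section{Discussion and Conclusion}

The comparison between the discrete and the continuous spreads rests on one fact:
the map $f\mapsto\x_f$ nearly preserves every norm with an affine weight. The
failures of the original statement arise afterwards, when the distance on the
line is replaced by the distance on the circle, and when an absolute error is
turned into a relative one.

The application intended in \cite{nam} survives the correction. The Gaussian
$2^{1/4}e^{-\pi t^2}$ is admissible with a constant
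$\epsilon_N=O(N^{3/2}e^{-\pi N/4})$. For large even $N$, part (a) shows that its
signal has $U\le1+\sqrt{\epsilon_N}$, and part (c) shows that every normalized
admissible function with constant $\epsilon\le1$ gives $U\ge1-\sqrt\epsilon$.
Discrete Gaussians are therefore nearly optimal in this class when $\epsilon$ is
small. We have not optimized the constant $10^{-6}$, nor computed $N_0$.

\end{document}
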